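# Repeated Large Games Need Not Settle on an Equilibrium

Claude

*Autonomous unpublished manuscript*

Lehrer and Smorodinsky (1997) showed that when beliefs accommodate the truth, late play in a repeated game with incomplete information resembles, over any fixed horizon, an exact equilibrium of the realized game. That equilibrium may change with the date. We show that this dependence cannot be removed. For every discount factor we construct a finite stage game, with many players and nongeneric payoffs, in which one player has a private value in $[0,1]$. Under any prior and in any equilibrium, the mixed actions converge almost surely whenever the true play is absolutely continuous with respect to the belief. Yet every atomless prior has an accommodating equilibrium in which, for every type, the mixed actions oscillate forever and are asymptotic to those of no exact equilibrium of the realized game. With finitely many independent types, no finite game exhibits the latter failure with probability one.

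## 1. INTRODUCTION

Suppose that the players of a repeated game are uncertain about one another's payoffs, and that they follow an equilibrium of the resulting incomplete information game. Their actions disclose information, and their forecasts may become accurate. One would then like to say that they have found an equilibrium of the game actually being played.

Kalai and Lehrer (1993) obtained a conclusion of this kind when the true distribution of play is absolutely continuous with respect to the beliefs, as it is with countably many types. Lehrer and Smorodinsky (1997), henceforth LS, treated large type spaces by means of a weaker condition called accommodation. Their leading example is a coin with a uniformly distributed bias, whose next toss becomes predictable although each bias has probability zero. Their main theorem says that, for every $\varepsilon$ and $l$, at every sufficiently late date the next $l$ stages are played within $\varepsilon$ of some equilibrium of the realized game. They also suggest (Section 6.3) that absolute continuity can be weakened in this way quite generally.

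The LS theorem supplies a separate equilibrium for each date. We ask whether one equilibrium can serve for all late dates, and whether the passage from absolute continuity to accommodation matters for the answer. We ask very little of this single equilibrium. It may be nonstationary and may be chosen after the whole play has been seen. It need only have one path along which its mixed actions are asymptotic to those actually used. We then say that the play is *shadowed*.

We construct a game in which the atoms of the prior decide the matter. In every equilibrium, the play of a type satisfying absolute continuity converges and is shadowed. Under every atomless prior, on the other hand, some accommodating equilibrium has play that neither converges nor is shadowed, whatever the type. Under the uniform prior, the distance from every equilibrium can be kept above $1/\pi$ on average.

The construction is more general. Given any polynomial law linking certain mixed actions at consecutive dates, we build a game in which, apart from a trivial outcome, absolute continuity makes the law hold exactly from some date on. Accommodation permits every sequence that obeys the law up to prescribed vanishing errors with an infinite sum.

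The idea is as follows. A trader has a private value for an asset, and a market opens at rare dates. The other players' incentives force them to post a bid and a higher ask long in advance. At that time they must assign probability $1/3$ to a purchase and $1/3$ to a sale. No single type is willing to do both. Hence the plays on which a given type passes through infinitely many such rounds have probability zero under the belief, and absolute continuity brings the rounds to an end. With an atomless prior they can go on forever, each revealing another digit of the type. While they go on, the polynomial law is enforced with some slack. Forecasts are nevertheless accurate, because the trader leaks his next order in advance by throwing a slightly loaded die.

The closest earlier result is due to Levy (2015). Working in the Kalai–Lehrer model, including its Bayesian version, he showed that play may remain singular to the play of every exact equilibrium. Singularity alone does not decide our question, since singular measures can have asymptotically equal stage forecasts, as the coin shows. We obtain a persistent gap in the stage actions themselves, in a game where absolute continuity rules that gap out.

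Jordan (1995) proved that expectations approach the set of equilibria, and Sandroni (1998) gave necessary and sufficient conditions for convergence of play in a finite horizon sense. Foster and Young (2001) and Nachbar (2005) exhibited conflicts between optimization and prediction; see Noguchi (2015) and Norman (2022) for later developments. No such conflict arises here, since all our players optimize exactly and learn to predict.

Several ingredients are borrowed. Encoding polynomials by independent mixed actions is familiar from Datta (2003). Ummels and Wojtczak (2011) store numbers in the continuation payoffs of players who have opposed interests and may quit. Revelation through nested sets of types appears in Jordan (1991). The contrast between asymptotic pseudo-orbits and the orbits that shadow them comes from dynamical systems (Benaïm and Hirsch (1996)).

Section 2 gives the definitions. Section 3 describes the game and states Theorems A and B, which are proved in Section 4. Section 5 draws the consequences for large and small type spaces, and Section 6 discusses their scope.

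## 2. THE MODEL

### 2a. *The Repeated Game*

There are finitely many players, each with finitely many actions. At stages $s=0,1,\dots$ they choose actions, which are publicly observed. They use behavior strategies and maximize the expected sum of stage payoffs discounted by a common factor $\delta\in(0,1)$. Types are drawn independently before play. Each player knows his own type, and his payoff function depends on no other.

An *equilibrium* assigns, measurably, a strategy to each type of each player, so that every type responds optimally to the others' expected strategies. A *complete information Nash equilibrium* (CINE) for a type profile $\theta$ is a Nash equilibrium of the repeated game in which $\theta$ is commonly known.

Given an equilibrium, let $\mu_\theta$ be the distribution of play when the profile is $\theta$. Let $\tilde\mu=\int\mu_\theta\,dF(\theta)$, where $F$ is the prior. A finite history is *possible* if it has positive $\tilde\mu$-probability.

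Except in Proposition 5.1, only one player has more than one type. His belief is then $\mu_\theta$, and everyone else's is $\tilde\mu$.

### 2b. *Absolute Continuity and Accommodation*

Every atom $\theta$ of $F$ satisfies $\mu_\theta\ll\tilde\mu$. We use two results of Blackwell and Dubins (1962). Below, $\omega^s$ denotes the history preceding stage $s$ on the play $\omega$.

**(BD1)** If $\mu\ll\tilde\mu$, then the total variation distance between $\mu(\cdot\mid\omega^s)$ and $\tilde\mu(\cdot\mid\omega^s)$ tends to zero $\mu$-a.s.

**(BD2)** If uniformly bounded functions $Y_s$ of the play converge a.s. to $Y$, then $E(Y_s\mid\omega^s)\to Y$ a.s.

Following LS, a measure is *asymptotically $\varepsilon$-near* $\mu$ if, $\mu$-a.s., the conditional probability it gives to the realized action profile, divided by the one given by $\mu$, is eventually within $\varepsilon$ of 1. Accommodation requires positive weight on such measures, together with a separation condition on the remainder. In our equilibria there is no remainder.

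**DEFINITION 2.1.** An equilibrium is *accommodating* if, for every type $\theta$ and every $\varepsilon>0$,

(a) $\tilde\mu$ is asymptotically $\varepsilon$-near $\mu_\theta$; and

(b) $\mu_{\theta'}$ is asymptotically $\varepsilon$-near $\mu_\theta$ for every type $\theta'$.

In (b), conditional probabilities after histories of probability zero are read from the strategies, as in LS (Section 2c). Part (a) needs no convention. Parts (a) and (b) imply accommodation in the senses of LS's Definitions 3.5a and 3.5b, respectively.

### 2c. *Shadowing*

Write $\sigma_s$ for the profile of mixed actions that the realized types use at stage $s$. Distances between profiles are taken in the maximum norm.

**DEFINITION 2.2.** A *trajectory* of a CINE is the sequence of mixed action profiles that it prescribes along an infinite play, all of whose initial segments have positive probability under that CINE. The realized play is *shadowed* if some CINE for the realized types has a trajectory $(\sigma^*_s)$ with $\|\sigma_s-\sigma^*_s\|\to0$.

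*Remark 2.1.* The CINE may depend on the realized play, and its trajectory need not run along that play. It may also start at any date, because finitely many repetitions of a stage equilibrium, followed unconditionally by a CINE, form a CINE. In particular, if the distribution induced by a CINE gives positive probability to the histories of some continuation of the true play and weakly merges to it (that is, their one-stage forecasts become equal), then that continuation is a.s. shadowed.

## 3. A GAME THAT DETECTS ATOMS

Fix $\delta\in(0,1)$, an integer $N\ge3$, and a real polynomial $P(x,x')$ in $x,x'\in\mathbb R^d$. We define a stage game $\Gamma=\Gamma(\delta,N,P)$.

Choose an integer $M\ge3^N$ with $\delta^M\le(1-\delta)/16$. Since $\delta^M\le e^{-1}$ and $e^{1-1/g}\le g$,

$$
\frac{\delta^{M/g}}{1-\delta}\le\frac g{16}\qquad(0<g\le1).\tag{1}
$$

### 3a. *The Rules*

The informed player is the *trader*. His type is $\theta\in[0,1]$, and his action is an order $a\in\{-1,0,1\}$: sell, abstain, or buy. The mixed actions of other players will display a *state*

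$$
w=(x,g,\tau,o,c_{-1},c_1,p_{-1},p_1)\in[0,1]^m,\qquad m=d+7.
$$

Here $x\in[0,1]^d$ is the variable of interest, $g$ is the slack, and $\tau$ is a clock. The market is open when $o=1$. The bid and ask are $c_{-1}$ and $c_1$, and $p_a$ forecasts the order $a$ at the next opening.

Let $q$ be the distribution of the current order and let $w'$ be the next state. Both are viewed under $\tilde\mu$, conditionally on the current history. We shall enforce four rules.

**(R1)** $o\in\{0,1\}$, $\;o(1-\tau)=0$, and $c_1-c_{-1}\ge g/6$.

**(R2)** $x'$ and $g'$ are nonrandom, $\;g'\le g$, and $|P(x,x')|\le g$.

**(R3)** If $o=0$, then surely $g'=g$, $\;\tau'=\tau+g^N/M$, and $c'_{\pm1}=c_{\pm1}$. Moreover, $Ep'_{\pm1}=p_{\pm1}$, and $q(a)\ge(1-g)/3$ for all three orders.

**(R4)** If $o=1$, then $q(\pm1)=p_{\pm1}$, and surely $\tau'=0$ and $p'_{\pm1}=1/3$.

Define the *extended state* $z=(w,w^{(1)},w^{(2)})\in[0,1]^{3m}$, where $w_i^{(r)}$ is meant to equal $E(w_i')^r$. With this meaning, $w_i'$ is nonrandom exactly when $w_i^{(2)}=(w_i^{(1)})^2$, and its value is then $w_i^{(1)}$. The conditions in (R3) and (R4) can be multiplied by $1-o$ and $o$, respectively. Thus the rules amount to finitely many inequalities

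$$
\sum_a q(a)\,\Psi_{\lambda,a}(z)\le0,\tag{2}
$$

where the $\Psi_{\lambda,a}$ are polynomials. Let $D\ge2$ bound their degrees.

### 3b. *Players and Payoffs*

For each coordinate $z_i$ there are $D$ *clerks*, who choose bits $b_{i,1},\dots,b_{i,D}$. At any history, define $z_i$ to be the probability that the first of them chooses 1. In particular, the value $x_s$ of $x$ at stage $s$ is part of the profile $\sigma_s$.

For a polynomial $Q(z)$ of degree at most $D$, obtain $\hat Q(b)$ by replacing each power $z_i^r$ by $b_{i,1}\cdots b_{i,r}$. If all clerks of each coordinate use the same probability, then $E\hat Q=Q(z)$.

The *tests* are the following functions of $(b,a)$:

- the null test $t_0=0$;
- the differences $\pm(b_{i,r}-b_{i,1})$;
- for each $\lambda$, the function $\hat\Psi_{\lambda,a}(b)$.

There are also *auditors* $j=0,1,\dots,2m$. For $j\ge1$, let the pairs of polynomials $(\varphi_j,\psi_j)$ run through $(w_i,w_i^{(1)})$ and $(w_i^2,w_i^{(2)})$, $i=1,\dots,m$. Put

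$$
\varphi_0=-\sum_{j\ge1}\varphi_j,\qquad\psi_0=-\sum_{j\ge1}\psi_j.
$$

Choose $R>0$ bounding $|\hat\varphi_j|+|\hat\psi_j|+|t|$ for all $j$ and all tests $t$, and put $B=2R/(1-\delta)$. An auditor either approves or objects, citing a test. Auditor $j$ is paid as follows.

| | All other auditors approve | Some other auditor objects |
|---|---|---|
| Approve | $\hat\varphi_j-\delta\hat\psi_j$ | $-4B$ |
| Object, citing $t$ | $\hat\varphi_j+t+\delta R$ | $-(1-\delta)R-\mathbf 1_{t\ne t_0}$ |

If all auditors approve, each clerk gets 0. The trader then gets 0 for abstaining. For $a=\pm1$ he gets $\hat Q(b)$, where $Q=o\,a(\theta-c_a)$. If some auditor objects, each clerk gets minus his own bit and the trader gets $-|a|$.

This completes the definition of $\Gamma$. It is an ordinary finite stage game: the state is only a name for some of the mixed actions.

The *default actions* are bit 0, order 0, and the objection $t_0$. They form a stage equilibrium for every $\theta$. At each stage the default action guarantees 0 to a clerk or the trader, and $-(1-\delta)R$ to an auditor.

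### 3c. *Exact and Approximate Laws*

**THEOREM A.** *The following hold in $\Gamma$.*

(i) *Along any trajectory of any CINE, either all auditors object at every stage, or $P(x_s,x_{s+1})=0$ for all large $s$.*

(ii) *Take any prior, any equilibrium, and any type with $\mu_\theta\ll\tilde\mu$. Then $\mu_\theta$-a.s. the play is shadowed, and either $\sigma_s$ converges to the default profile or $P(x_s,x_{s+1})=0$ for all large $s$. Moreover, $\mu_\theta$-a.s., $\sigma_s$ converges if $x_s$ does.*

**THEOREM B.** *For every atomless prior $F$ on $[0,1]$ there are positive numbers $\eta_s\to0$, with $\sum_s\eta_s=\infty$, that have the following property. For every sequence $(x_s)$ in $[0,1]^d$ satisfying*

$$
|P(x_s,x_{s+1})|\le\eta_s\qquad(s\ge0),
$$

*the repetition of $\Gamma$ has an accommodating equilibrium in which, for every type, the auditors always approve and the variable $x$ equals $x_s$ at every stage $s$. If $F$ is uniform, one may take $\eta_s=(s+1)^{-1/N}$.*

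## 4. PROOFS OF THEOREMS A AND B

Two lemmata connect the game with its rules. Call a history *idle* if every auditor objects there with probability one, and *active* if every auditor approves there with probability one.

**LEMMA 1.** *In any equilibrium, every possible history is idle or active. The possible successors of a possible active history are active. At such a history all clerks of a coordinate use the same probability, $w^{(1)}$ and $w^{(2)}$ are the conditional moments of the next state under $\tilde\mu$, and (R1)–(R4) hold.*

*Proof.* See the Appendix.

**LEMMA 2.** *Suppose that the state and each type's mixed order are specified as functions of past orders, and that the resulting forecast $q$ always has full support. Suppose that (R1)–(R4) always hold, and that each type's strategy maximizes the expected discounted sum of $o\,a(\theta-c_a)$, taken as zero for $a=0$. Then these states and orders are the play of an equilibrium in which the auditors always approve.*

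*Proof.* See the Appendix.

*Proof of Theorem A.* Fix an equilibrium and a type with $\mu_\theta\ll\tilde\mu$. A CINE is the special case of a one-point type space. Every history with positive $\mu_\theta$-probability is possible, so Lemma 1 applies to it.

*Step 1: The calendar.* An *opening* is a possible active history with $o=1$. A history is *fresh* if it is possible, immediately follows an opening, and has $g>0$.

While $g>0$ and the market is closed, the clock advances by $g^N/M$ at each stage. The market cannot open before $\tau=1$. It must open then, because $\tau$ cannot exceed 1. Thus an active play on which $g$ never vanishes contains infinitely many fresh histories.

After a fresh history, the next opening comes exactly $Mg^{-N}$ stages later on every possible continuation, with $g$ and both prices unchanged. Until then $p_a$ is a martingale starting at $1/3$. By (R4), each of the orders $\pm1$ is placed at that opening with $\tilde\mu$-probability $1/3$, conditionally on the fresh history.

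If instead $g=0$ immediately after an opening, then $\tau$ stays at 0 and the market never opens again.

*Step 2: Losing orders.* At an opening with $g>0$, call $a=\pm1$ *losing* if

$$
a(\theta-c_a)<-g/16.
$$

By (R1), $(\theta-c_1)+(c_{-1}-\theta)\le-g/6$, so at least one order is losing.

Type $\theta$ a.s. never places a losing order. Indeed, $g$ cannot increase, so by Step 1 the next opening is at least $M/g$ stages away. His expected payoff is zero at closed stages and at most 1 at open ones. By (1), all future stages together are worth at most $g/16$. A losing order therefore has negative continuation value, whereas abstaining forever yields zero.

*Step 3: The slack vanishes.* At a fresh history it is already determined which orders will be losing at the next opening. By Step 1, a losing order is placed there with conditional $\tilde\mu$-probability at least $1/3$. The probability that $n$ fresh histories occur and that none of the first $n$ leads to a losing order is therefore at most $(2/3)^n$.

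Hence the event that there are infinitely many fresh histories and no losing order is $\tilde\mu$-null. It is then $\mu_\theta$-null. By Steps 1 and 2, $\mu_\theta$-almost every play that becomes active reaches $g=0$. From then on $P(x_s,x_{s+1})=0$, by (R2).

In a CINE we have $\tilde\mu=\mu_\theta$, so Steps 1 and 2 show that there are no fresh histories at all. Every trajectory that becomes active therefore reaches $g=0$. This proves (i).

*Step 4: Active plays are shadowed.* Condition $\tilde\mu$ on one of the countably many possible active histories with $g=0$. At most one opening remains, and $\tau$ and the prices can change only at that opening. Each $p_a$ is a bounded martingale up to the opening, and again after it.

Thus all coordinates of $w$ other than $x$ converge a.s., and in the limit $g=o=0$. By (BD2), the corresponding coordinates of $w^{(1)}$ and $w^{(2)}$ converge to these limits and their squares. For $x$, the moments are the coordinates of $x_{s+1}$ and their squares.

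These statements also hold $\mu_\theta$-a.s. By (R3), $q$ is eventually uniform. By (BD1), the true mixed order converges to the uniform distribution. In particular, $\sigma_s$ converges if $x_s$ does.

Fix a play with these properties and a date $S$ at which $g=0$. Consider the deterministic sequence of states in which $x$ runs through $x_S,x_{S+1},\dots$ and the other coordinates are held at their limits. Let the trader order uniformly at random. The rules hold, and the trader is indifferent because the market is always closed. By Lemma 2, applied to the single type $\theta$, this is the play of a CINE. Started at date $S$, it shadows the given play.

*Step 5: Idle plays are shadowed.* Let $v_i$ be the stage payoff guaranteed by player $i$'s default action. At an idle stage he receives $v_i$ if he uses that action and $v_i-1$ otherwise. Choose $C>0$ so that no stage payoff of any player $i$ exceeds $v_i+C$. Optimality at an idle history $h$ of positive probability gives

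$$
\Pr(i\text{ does not use his default action}\mid h)\le\frac C{1-\delta}\Pr(\text{some later stage is active}\mid h).
$$

The probabilities are taken under $\mu_\theta$ for the trader and under $\tilde\mu$ for the others. By Lévy's zero–one law and absolute continuity, the right side tends to zero on $\mu_\theta$-almost every play that is always idle. On these plays $\sigma_s$ converges to the default profile, whose repetition is a CINE. This proves (ii). ∎

*Proof of Theorem B.*

*Step 1: Digits and rounds.* Since $F$ is atomless, we can divide $[0,1]$ into three consecutive intervals of equal mass, labeled $-1,0,1$ from left to right. Divide each of them in the same way, and continue. For a word $v\in\{-1,0,1\}^k$, let $y_{-1}(v)<y_1(v)$ be the points that divide the interval labeled $v$. Both lie in $(0,1)$, and we assign them to the middle part.

Every type $\theta$ thereby receives digits $\xi_0(\theta),\xi_1(\theta),\dots$. Under $F$ the digits are independent and uniform.

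Choose $g_0\ge g_1\ge\cdots$, each the reciprocal of a positive integer, such that $g_k\le3^{-k}$ and

$$
g_k/3\le\min\{y_{-1}(v),\;y_1(v)-y_{-1}(v),\;1-y_1(v)\}\tag{3}
$$

for all words $v$ of length $k$. Round $k$ consists of $n_k=Mg_k^{-N}$ closed stages followed by one open stage. Put $\eta_s=g_k$ for the stages $s$ of round $k$. Then $\eta_s\to0$, and each round contributes at least $M$ to $\sum_s\eta_s$.

For uniform $F$, take $g_k=3^{-k}$. A stage of round $k\ge1$ has $s\ge n_{k-1}\ge3^{Nk}$, and $g_0=1$. Hence $\eta_s\ge(s+1)^{-1/N}$ for all $s$, which suffices for the last assertion of the theorem.

*Step 2: Prices.* A *price system* $c$ assigns prices $c_{\pm1}(v)\in[0,1]$ to every word $v$ of orders placed at earlier openings. We seek one under which each type finds it optimal to announce his digits.

Let $W_v(\theta;c)$ be the trader's optimal value from the opening that follows $v$ onward. It lies in $[0,1/(1-\delta)]$. Being a supremum of discounted sums, it is Lipschitz with constant $1/(1-\delta)$, both in $\theta$ and in $c$ with the supremum norm.

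The discount between openings $k$ and $k+1$ is $\delta_k=\delta^{n_{k+1}+1}\le\delta^{M/g_k}$. By (1), for $v$ of length $k$, the function $\delta_kW_{va}$ takes values in $[0,g_k/16]$ and has Lipschitz constants at most $1/16$.

Consider the equations

$$
c_a(v)=y_a(v)+a\,\delta_k\big[W_{va}(y_a(v);c)-W_{v0}(y_a(v);c)\big],\qquad a=\pm1,\tag{4}
$$

where $k$ is the length of $v$. The right side is within $g_k/16$ of $y_a(v)$, so by (3) it lies in $[0,1]$. It defines a contraction, with constant $1/8$, of the complete space of price systems. Let $c$ be its fixed point. Then

$$
c_1(v)-c_{-1}(v)\ge g_k/3-g_k/8\ge g_k/6.\tag{5}
$$

At the opening that follows $v$, the advantage of $a=\pm1$ over abstaining is

$$
a(\theta-c_a(v))+\delta_k\big[W_{va}(\theta;c)-W_{v0}(\theta;c)\big].
$$

By (4) it vanishes at $\theta=y_a(v)$. Its second term is $1/8$-Lipschitz in $\theta$. The advantage is therefore strictly increasing in $\theta$ for $a=1$ and strictly decreasing for $a=-1$. Thus selling is optimal below $y_{-1}(v)$, buying is optimal above $y_1(v)$, and abstaining is optimal in between. By dynamic programming, it is optimal for every type to place the order $\xi_k(\theta)$ at opening $k$, for all $k$.

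*Step 3: The equilibrium.* At each closed stage of round $k$, type $\theta$ orders $\xi_k(\theta)$ with probability $g_k/2$ and otherwise orders uniformly at random. At the opening he orders $\xi_k(\theta)$. The resulting forecast $q$ always has full support.

After a history in which some opening order differs from his digit, let him use $q$. His own strategy never reaches such a history, so this specification affects neither his payoff nor $\tilde\mu$. It is used only for Definition 2.1(b).

Suppose that stage $s$ is the $j$th stage of round $k$, where $j=0,\dots,n_k$. Define

$$
x=x_s,\qquad g=g_k,\qquad\tau=j/n_k,\qquad o=\mathbf 1_{j=n_k},\qquad c_a=c_a(v),
$$

where $v$ lists the earlier opening orders. Let $p_a$ be the posterior probability that $\xi_k=a$.

Rule (R1) follows from (5), and (R2) follows from the hypothesis on $(x_s)$. Within a round the posteriors form a martingale, and at a closed stage each order has probability at least $(1-g_k/2)/3$. This gives (R3). At an opening, $q(a)=p_a$. The next digit is independent of everything observed so far, so its posterior starts at $1/3$. This gives (R4).

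Orders at closed stages affect neither the calendar nor the prices. The trader's strategy is therefore optimal by Step 2, and Lemma 2 yields the required equilibrium.

*Step 4: Accommodation.* Fix any type $\theta$. The other players' probabilities cancel in the ratio of Definition 2.1(a). It remains to compare $q$ with the true mixed order.

At a closed stage of round $k$, both give every order a probability between

$$
\ell_k=(1-g_k/2)/3\qquad\text{and}\qquad u_k=(1+g_k)/3.
$$

Their ratio therefore tends to 1 uniformly.

At opening $k$ the ratio is the posterior probability of the true digit. It equals $1/(1+L_k+L_k')$, where $L_k$ and $L_k'$ are the likelihood ratios of the two false digits to the true one, computed from the $n_k$ closed stages. For a single closed stage, the expected square root of such a likelihood ratio is

$$
2\sqrt{u_k\ell_k}+\ell_k=1-(\sqrt{u_k}-\sqrt{\ell_k})^2\le1-g_k^2/8.
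$$

Here we used $u_k+2\ell_k=1$, $\;u_k-\ell_k=g_k/2$, and $(\sqrt{u_k}+\sqrt{\ell_k})^2\le2$.

Given $\theta$, the orders at closed stages are independent. Since $N\ge3$,

$$
E_{\mu_\theta}\sqrt{L_k}\le\exp(-n_kg_k^2/8)\le\exp(-3^k/8).
$$

The same bound holds for $L_k'$. These bounds are summable, so $L_k,L_k'\to0$ $\mu_\theta$-a.s. This proves (a). It also shows directly that $\tilde\mu$ weakly merges to $\mu_\theta$.

Finally, a type $\theta'$ either has the same digits as $\theta$, and hence the same strategy, or uses $q$ from some date on along the play of $\theta$. Thus (b) follows from (a). ∎

## 5. LARGE AND SMALL TYPE SPACES

The simplest law says that $x$ does not move. It yields our main result.

**THEOREM C.** *Let $\delta\in(0,1)$, and take $d=1$, $N=3$, and $P(x,x')=x'-x$. Under any prior and in any equilibrium of the repetition of $\Gamma$, for every type with $\mu_\theta\ll\tilde\mu$, the mixed actions converge and the play is shadowed $\mu_\theta$-a.s. For a prior $F$ on $[0,1]$, the following are equivalent:*

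(i) *$F$ is atomless.*

(ii) *In some equilibrium, with probability one over types and plays, the play is not shadowed.*

(iii) *In some accommodating equilibrium, for every type, almost surely the mixed actions do not converge and the play is not shadowed.*

*Proof.* The first assertion follows from Theorem A(ii).

Assume (i), and take $(\eta_s)$ from Theorem B. Since $\sum_s\eta_s=\infty$, some sequence with $|x_{s+1}-x_s|\le\eta_s$ visits both 0 and 1 infinitely often. Realize it by Theorem B. Then $\sigma_s$ does not converge.

By Theorem A(i), a CINE trajectory $(\sigma_s^*)$ either has objections at all stages or has $x$ eventually constant. In the first case its distance from $\sigma_s$ is always 1. In the second, $\limsup_s\|\sigma_s-\sigma_s^*\|\ge1/2$. This proves (iii).

Clearly (iii) implies (ii). If $F$ has an atom, that type satisfies absolute continuity, and its play is a.s. shadowed in every equilibrium. Hence (ii) implies (i). ∎

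The oscillation affects payoffs: the auditor with $\varphi_j=x$ has continuation payoff $x_s$ at stage $s$. Nor need it be confined to rare dates.

**EXAMPLE 5.1.** In the game of Theorem C, let $F$ be uniform and put

$$
x_s=\tfrac12(1+\cos\sqrt s).
$$

The increments are at most $\tfrac12(s+1)^{-1/2}$, so Theorem B applies. The sequence $\sqrt s$ is uniformly distributed modulo $2\pi$ (Kuipers and Niederreiter (1974), Chapter 1). Consequently the average distance of $x_s$ from a constant $y$ tends to

$$
\frac1{2\pi}\int_0^{2\pi}\Big|\frac{1+\cos u}2-y\Big|\,du\ge\frac1\pi.
$$

For every type and every trajectory of every CINE, Theorem A(i) now gives

$$
\liminf_{S\to\infty}\frac1S\sum_{s<S}\|\sigma_s-\sigma_s^*\|\ge\frac1\pi.
$$

One may instead take $x_s=\tfrac12(1+\cos\log(s+1))$, whose averages do not converge. By the strong law of large numbers, the empirical frequency of the first $x$-clerk's action then a.s. has no limit. Under absolute continuity that frequency converges a.s. The difference is thus visible in the realized actions.

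**EXAMPLE 5.2.** Accommodation can also overturn a unique long-run prediction. Take $d=1$ and

$$
P(x,x')=(x'-2x)\big((1-x)^2+(x')^2\big).
$$

Under the exact law, $x$ either doubles or falls from 1 to 0. Every infinite exact solution in $[0,1]$ is therefore eventually zero. The default value of $x$ is also zero. By Theorem A, absolute continuity implies $x_s\to0$ a.s., whatever the prior and the equilibrium.

However, $P(0,2^{-n})\le2^{1-n}$. Under any atomless prior, Theorem B allows $x$ to move from 0 to $2^{-n}$ for sufficiently large $n$, double until it reaches 1, fall to 0, and start again. An action whose probability must vanish under absolute continuity is then played with certainty infinitely often.

We finish by showing that failure with probability one requires infinitely many types, in any game.

**PROPOSITION 5.1.** *In every equilibrium of a discounted repeated game with finitely many actions and finitely many independent types, as in Section 2a, the play is shadowed with positive probability.*

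*Proof.* Let $\bar f_i$ be the behavior strategy obtained by averaging player $i$'s strategies with the posterior weights of his types. By independence, each type of player $i$ faces $\bar f_{-i}$.

Let $T_i(h)$ be the support of the posterior on $i$'s types after a possible history $h$. Choose $h$ to minimize $\sum_i|T_i(h)|$. Supports can only shrink, so they are unchanged at every possible extension $h'$ of $h$.

It follows that each action used by $\bar f_i$ at $h'$ is used there with positive probability by every type in $T_i(h)$. The action is therefore optimal for each of these types against $\bar f_{-i}$. Under discounting, a strategy that uses only optimal actions at the histories it reaches is a best response. Hence the continuation of $\bar f$ after $h$ is a CINE for every $\theta\in\prod_iT_i(h)$.

This CINE induces $\tilde\mu(\cdot\mid h)$, and $\mu_\theta(\cdot\mid h)\ll\tilde\mu(\cdot\mid h)$. By (BD1) and Remark 2.1, almost every play through $h$ is shadowed. ∎

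## 6. CONCLUSION

Under accommodation, late play resembles an exact equilibrium over each fixed horizon. We have shown that these equilibria cannot in general be joined into one, even if only one-stage behavior is compared and only average accuracy is required. The failure can involve every type, so it is not repaired by discarding a null set.

### 6.1. *Replacing Absolute Continuity*

The coin of LS already shows that accommodation does not give accurate forecasts of infinite horizon events. For players who discount, this loss may seem harmless. Theorem C shows that it can change what they do. Our proof of convergence transfers one null event from the belief to the truth. Accommodation does not permit that transfer, and under it the conclusion is false.

### 6.2. *Scope*

Our results concern exact equilibria, as does the LS theorem. Theorem A is specific to the games constructed here, and we do not claim that absolute continuity implies shadowing in every game. Theorem B asserts that certain equilibria exist. The same games also have equilibria that settle, such as the repeated default profile.

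The construction uses many players and exactly balanced payoffs. We leave open whether the equivalence in Theorem C can hold with two players, or throughout an open set of payoffs.

## APPENDIX

*Proof of Lemma 1.* Let $V_j(h)$ be auditor $j$'s expected continuation payoff at a possible history $h$, and put $V(h)=\sum_jV_j(h)$. His continuation strategy is optimal at $h$, so every action that he uses there attains $V_j(h)$. His stage payoffs are at most $2R$, and the default action guarantees $-(1-\delta)R$ per stage. Hence

$$
-R\le V_j(h)\le B.
$$

Let $\pi_j$ be the probability that all auditors other than $j$ approve at $h$. Suppose that $h$ is not idle, so that some auditor $i$ approves with positive probability. If $\pi_i=0$, then $V_i(h)\le-4B+B<-R$, which is impossible. Therefore every auditor approves with positive probability.

Write $h'$ for the next history, and put

$$
Y_j=E\big(\hat\varphi_j-\delta\hat\psi_j+\delta V_j(h')\;\big|\;h,\text{ all approve}\big).
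$$

Then $|Y_j|\le B$. Since approval is optimal,

$$
V_j(h)\le\pi_jY_j-3B(1-\pi_j)\le Y_j-2B(1-\pi_j).\tag{6}
$$

Given $h$, the auditors' current actions are independent of $(b,a)$. By using the default action forever, auditor $j$ therefore secures

$$
V_j(h)\ge\pi_jE\hat\varphi_j-(1-\pi_j)R\ge E\hat\varphi_j-B(1-\pi_j).\tag{7}
$$

Put $\Pi=\sum_j(1-\pi_j)$. Both $\sum_j\hat\varphi_j$ and $\sum_j\hat\psi_j$ vanish identically. Summing (6) and (7) over $j$ gives

$$
-B\Pi\le V(h)\le\delta E\big(V(h')\mid h,\text{ all approve}\big)-2B\Pi.\tag{8}
$$

Let $V^*$ be the supremum of $V$ over possible histories. By (8), $V(h)\le\delta V^*$ at every possible history that is not idle. At an idle one,

$$
V(h)\le-(2m+1)(1-\delta)R+\delta V^*.
$$

Thus $V^*\le0$, and $V<0$ at every possible idle history.

Return to a possible history $h$ that is not idle. Inequality (8) now forces $\Pi=0$, so $h$ is active. It also forces $V(h)=0$ and $V(h')=0$ for all possible successors $h'$. These successors are not idle, and hence are active.

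Because $V(h)=0$ and $\Pi=0$, every inequality in (7) is an equality:

$$
V_j(h)=E\hat\varphi_j.\tag{9}
$$

By citing a test $t$ and then using the default action forever, auditor $j$ secures $E\hat\varphi_j+Et$. Hence $Et\le0$ for every test. The difference tests show that all clerks of a coordinate use the same probability. The remaining tests then give (2).

Finally, apply (9) at $h$ and at its successors:

$$
\varphi_j(z)=\varphi_j(z)-\delta\psi_j(z)+\delta E\big(\varphi_j(z')\mid h\big).
$$

Thus $\psi_j(z)=E(\varphi_j(z')\mid h)$, so $w^{(1)}$ and $w^{(2)}$ are the conditional moments of $w'$. With this meaning, (2) is exactly (R1)–(R4). ∎

*Proof of Lemma 2.* Extend the state by its conditional moments under $q$. Until an objection occurs, the clerks display this extended state, the trader follows his given strategy, and the auditors approve. After an objection, everyone uses his default action forever.

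Each clerk receives his largest possible payoff, zero. The trader cannot provoke an objection, and future states do not depend on the clerks' realized bits. He therefore faces precisely the maximization problem in the lemma.

Consider auditor $j$. While everyone approves,

$$
E\big(\hat\varphi_j-\delta\hat\psi_j+\delta\varphi_j(z')\mid h\big)=\varphi_j(z).
$$

His discounted payoffs before stage $s$, plus $\delta^s\varphi_j(z_s)$, consequently form a bounded martingale. In particular, approving forever is worth $\varphi_j(z)$.

If he objects, citing $t$, he expects $\varphi_j(z)+Et+\delta R$ at once and at most $-(1-\delta)R$ at each later stage. The rules give $Et\le0$, so the total is at most $\varphi_j(z)$. By optional stopping, no rule for choosing a first objection improves on approving forever. ∎
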